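# Ordering Transactions without Honest Players: Tight Bounds for Ex Post Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether rational players can be paid to follow a state machine replication protocol when they care about the order of the log. Each of $n$ players privately values the order of two client commands at up to $V$ tokens. The *temptation* of a protocol is the largest expected gain of one player who knows the network delays and deviates while the others comply. Assuming that local computation takes no time, we prove that every protocol with latency $T$ has temptation $\Omega(V/(nT^4))$, and $\Omega(V/(nT^2))$ if its order ignores the players' values. These bounds allow arbitrary rewards, slashing and trusted setup. They hold with no faults and with every delay equal to two or three rounds. Exact ex post incentive compatibility is therefore impossible.

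Both bounds are tight. Our protocol Lagstamp is safe and live against $t<n/3$ Byzantine players under partial synchrony, and has temptation $O(tV/(nT^2))$ for $t\ge1$. A variant that sells priority for one pair of commands, using values declared at setup, achieves $O(t^2V/(nT^4))$. The bounds match for constant $t$, and match in $T$ for every $t$. The constructions use a trusted setup, ideal signatures, and uncapped payments that carry no voting power.

## 1 Introduction

McMenamin, Daza and Pontecorvi [1] argue that state machine replication (SMR) should not rely on altruism. In their ByRa model every player is Byzantine or rational. They require protocols to be strong incentive compatible in expectation (SINCE), meaning that compliance earns strictly more than any alternative. Their motivating evidence is the profit available from reordering transactions [2]. Yet in the analysis of their protocol Tenderstake, a player earns only block rewards and slashing bonuses. The order of the log is worth nothing to it.

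Can tokens replace honesty once the order has value? There are reasons to hope so. A player cannot forward a transaction before receiving it, so a large reward for early forwarding should deter any delay. A protocol can also ask players what they want and charge them for it.

The obstacle is network jitter. Suppose that a player's packets from two consecutive rounds will be delivered together. The player can then wait one round, choose the order in which it claims to have received its inputs, and leave no trace. A protocol might try to ignore such claims. We show that it cannot ignore all of them, and we determine how small their effect can be made.

### 1.1 Our Contribution

We measure incentives ex post. One player, who may know the delay schedule, deviates while all others comply. Commands come from outside clients, and local computation is instantaneous. The largest expected gain is the protocol's *temptation*. A protocol is *neutral* if the order does not depend on the players' values.

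**Theorem 7.10.** *For $n\ge4$ and $T$ at least an absolute constant, and allowing trusted setup and uncapped payments, the least temptation of an SMR protocol with latency $T$ is*

$$\Theta\!\left(\frac{V}{nT^2}\right)\ \text{among neutral protocols},\qquad \Theta\!\left(\frac{V}{nT^4}\right)\ \text{among all protocols}.$$

The lower bounds need no faulty player and no asynchrony. They rule out protocols that are SINCE under every belief about delays. With polynomially many players and polynomial latency, they rule out even negligible temptation.

The matching protocols tolerate one Byzantine player. They extend to any $t<n/3$ at the cost of factors $t$ and $t^2$ respectively. The faster rate concerns one designated pair of commands, with values declared at setup. In that setting, and for large $T$, selling priority is provably less manipulable than every neutral ordering rule.

### 1.2 Organisation of the paper

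Section 2 discusses earlier work. Sections 3 and 4 define the network and the game. Section 5 proves the lower bounds. Section 6 describes Lagstamp, Section 7 analyses it, and Section 8 concludes.

## 2 Related Work

Tenderstake [1] and IC-BFT [3] give incentive guarantees for consensus messages, and leave the value of ordering outside the utility function. Avarikioti, Sofikitis and Stefo [4] study safety and censorship without honest validators, assuming synchrony and one honest full node. Table 1 lists the closest negative results.

| Paper | Deviator | Setting | Conclusion |
|---|---|---|---|
| Halpern and Vilaça [5] | One player | Fair one-shot consensus, one crash, no payments | No ex post equilibrium |
| Wadhwa et al. [6] | A coalition | Data-independent ordering policies | Collusion evades the policy |
| Bahrani et al. [7] | Sole block producer | Fee mechanisms | No non-trivial mechanism is incentive compatible for both users and producer |
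| **This paper** | One player | Any SMR protocol and payments, no faults | Tight positive bounds on ex post gain |

*Table 1: Limits on incentives when players care about the outcome.*

Our solution concept follows [5], with a delay schedule in place of a crash pattern. The deviator in [5] pretends to have missed a message. That imitation works in one direction only, so a payment can deter it. Ours works in both directions, so the payments cancel.

Order-fair protocols [8, 9] constrain the order when most players report arrivals honestly. Zhang et al. [10] use randomness to reduce bias in the order, and Mamageishvili et al. [11] let users buy a time advantage. Our random batches and priced variant build on these ideas.

Several tools are borrowed. Chains of similar executions are classical, and Varghese and Lynch [12] use them, with a random threshold, to obtain error $\Theta(1/T)$ for coordinated attack. Lemma 5.3 is the standard monotonicity argument of mechanism design [13]. Our clock is a threshold logical clock [14] on a gossip graph [15], and our charge is a Groves payment [16]. To our knowledge, the chain of Lemma 5.4, the stamps of Section 6, and the exponents two and four are new.

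## 3 Preliminaries

Players $P_1,\dots,P_n$, with $n\ge2$, act in rounds $1,2,\dots$. In each round a player receives, computes and sends. As in [1], computation takes no time. Clients hand the players finitely many *commands* per round. A command cannot be produced or logged before it has been handed to someone.

**Definition 3.1.** A *schedule* fixes the round, if any, in which each command is handed to each player. It also fixes the round $D_{ij}(r)>r$ in which $P_j$ receives whatever $P_i$ sends to it in round $r$. Schedules are partially synchronous [17]: $D_{ij}(r)\le\max(r,\mathit{GST})+\Delta$ for some $\mathit{GST}$ and $\Delta$. A schedule is *mild* if every delay $D_{ij}(r)-r$ is $2$ or $3$.

The schedule is independent of all randomness and all actions. Before round 1, each player declares a number in $[-V,V]$ to a trusted setup. The setup gives each player an initial state, which may depend on all declarations and on arbitrary correlated randomness.

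The *recommended strategy* is to declare one's true value (Section 4) and run the protocol from that state. It sends one packet, possibly empty, per link and round, with the round number written on it. A player using this strategy is *correct*. A deviator may send several packets at once and write anything on them. Receivers learn the sender of a packet but have no independent record of when it was sent.

**Definition 3.2.** In an *SMR protocol* each player keeps an append-only log. The protocol *tolerates $t$ faults* if the following hold whenever at most $t$ players are not correct.

- *Safety:* of any two correct logs, one is a prefix of the other.
- *Liveness:* a command handed to all correct players eventually enters all correct logs.

Every SMR protocol is required to tolerate $t=0$.

**Definition 3.3.** A protocol has *latency* $T$, for an integer $T\ge1$, if the following holds for all values and mild schedules when everyone is correct. A command handed to all players by round $r$ is in all logs by round $r+T$, except with probability at most $1/(20T)$.

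## 4 A Game-Theoretic Framework for Ordering

Fix two commands $A$ and $B$, each of which is eventually handed to every player. They might be competing orders for the same asset. We say that $A$ *wins* if the log contains $A$ with no $B$ before it. When $P_i$ deviates, we use the log of the lowest-indexed other player.

**Definition 4.1.** Player $P_i$ has a private value $v_i\in[-V,V]$, where $V>0$. For each round $r$, the protocol assigns it a payment $\mathrm{pay}_i(r)$ of either sign. This may be any integrable function of the other players' complete views. The utility of $P_i$ up to round $R$ is

$$u_i^R=\mathbb E\Big[v_i\,\mathbf 1\{A\text{ wins}\}+\sum_{r\le R}\mathrm{pay}_i(r)\Big].$$

The expectation includes the setup. The definition covers every reward or slashing rule computed from the replicated ledger.

**Definition 4.2.** The *temptation* of a protocol is the supremum of

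$$\limsup_{R\to\infty}\big(u_i^R(\mathit{str})-u_i^R(\text{recommended})\big)$$

over schedules, value profiles, players $P_i$ and strategies $\mathit{str}$ of $P_i$, with all other players correct.

**Definition 4.3.** Let $x(\sigma,v)$ be the probability that $A$ wins under schedule $\sigma$ and values $v$ when everyone is correct. A protocol is *neutral* if $x(\sigma,v)$ does not depend on $v$.

**Remark 4.4.** As in [1], a rational player ignores the possibility of Byzantine players and compares strategies at distant rounds. A protocol that is SINCE under every belief about the schedule, including certainty, has temptation zero. We make no impossibility claim for players with a fixed uncertain prior.

## 5 Limits of Incentives in the ByRa Model

We join a schedule in which $A$ must win to one in which it must lose. Almost every step will be a change that one player can imitate in both directions.

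**Definition 5.1.** In a mild schedule, $P_i$ is *stalled at $s$* if all its packets from rounds $s$ and $s+1$ are delivered in round $s+3$. Two mild schedules are related by an *exchange of $P_i$* if, for some $s$ at which $P_i$ is stalled, they differ only in whether certain packets and commands reach $P_i$ in round $s$ or in round $s+1$.

**Lemma 5.2.** *Let $\sigma,\sigma'$ be related by an exchange of $P_i$, and let $v,v'$ differ only in coordinate $i$. Under $(\sigma,v)$, some strategy of $P_i$ gives the other players exactly their views in the all-correct run under $(\sigma',v')$.*

*Proof.* The player declares $v'_i$, runs the protocol through round $s-1$, and is silent in round $s$. Every packet reaching it by round $s+1$ was sent before round $s$, so it has the same content as under $(\sigma',v')$.

In round $s+1$, the player divides its inputs from the two rounds as $\sigma'$ prescribes. It runs both rounds of the protocol and sends the packets of both. These arrive in round $s+3$, as under $\sigma'$. All states and all packets in transit now agree with that run, and the player runs the protocol from then on. ∎

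**Lemma 5.3.** *Suppose also that $v_i'=v_i+h$ with $h>0$, and that the temptation is at most $\varepsilon$. Then $x(\sigma',v')\ge x(\sigma,v)-2\varepsilon/h$.*

*Proof.* Write $x,x'$ for the two probabilities. Write $\pi_R,\pi'_R$ for the expected payments to $P_i$ up to round $R$ in the two all-correct runs. Exchanges are symmetric, so Lemma 5.2 applies in both directions:

$$\limsup_R\,[\,v_i(x'-x)+\pi'_R-\pi_R\,]\le\varepsilon,\qquad \limsup_R\,[\,(v_i+h)(x-x')+\pi_R-\pi'_R\,]\le\varepsilon .$$

For every $R$, the two brackets sum to $h(x-x')$. ∎

Put $H=2T+2$. A *late change* alters a schedule without altering any arrival in rounds up to $H$. Let $\sigma_b$ be the schedule with all delays $2$ whose only commands are $A$, handed to everyone in round $T+2$, and $B$, handed to everyone in round $b$.

**Lemma 5.4.** *There is a sequence of mild schedules from $\sigma_{H+1}$ to $\sigma_1$ that never moves $A$, and whose steps are $2H$ late changes and at most $10T^2$ exchanges of each player.*

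*Proof.* We pass from $\sigma_{b+1}$ to $\sigma_b$, for $1\le b\le H$. To *slow* a round is to give all packets sent in it delay $3$. Let $s_k=b+2k$, and let $e\ge0$ be least with $s_e\ge H-1$. We slow only rounds $s_k$, so everyone is stalled at each slowed round.

1. Slow round $s_e$. Its packets arrive after round $H$, so this is a late change.
2. For $k=e-1,\dots,0$, slow round $s_k$, one receiver at a time. The affected arrivals move from $s_{k+1}$ to $s_{k+1}+1$, and everyone is stalled at $s_{k+1}$. This takes one exchange per player for each $k$.
3. Everyone is now stalled at $b$. Move $B$ from round $b+1$ to round $b$, using one exchange per player.
4. Restore rounds $s_0,\dots,s_{e-1}$ in this order, by exchanges as in step 2. Restore $s_e$ by a late change.

Since $s_e\le H$, each player makes $2e+1\le H-b+1$ exchanges. Summing over $b$ gives at most $H(H+1)/2=(T+1)(2T+3)\le10T^2$. ∎

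**Theorem 5.5.** *Every SMR protocol with latency $T$ has temptation at least $V/(200nT^4)$. If it is neutral, its temptation is at least $V/(20nT^2)$. Both bounds hold already over mild schedules.*

*Proof.* Let $\varepsilon$ be the temptation over mild schedules. Put $\delta=1/(20T)$ and $M=10T^2$.

In $\sigma_{H+1}$, command $A$ is due in the logs before $B$ is handed to anyone. In $\sigma_1$ the reverse holds. So for all $v$,

$$x(\sigma_{H+1},v)\ge1-\delta,\qquad x(\sigma_1,v)\le\delta.$$

Throughout the sequence of Lemma 5.4, $A$ is logged by round $H$ except with probability $\delta$, and this determines the winner. A late change therefore moves $x$ by at most $\delta$. So the exchanges must lower $x$ by a total of at least

$$1-(2H+2)\delta\ge\tfrac12.$$

This remains true if we change the values at each exchange.

For a neutral protocol, apply Lemma 5.3 with $v_i=-V$ and $h=2V$. Each exchange lowers $x$ by at most $\varepsilon/V$, so $nM\varepsilon/V\ge1/2$.

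For a general protocol, start with all values equal to $-V$. Raise $v_i$ by $h=2V/M$ at each exchange of $P_i$. The values stay in $[-V,V]$. Each exchange lowers $x$ by at most $M\varepsilon/V$, so $nM^2\varepsilon/V\ge1/2$. ∎

**Corollary 5.6.** *In this model, no protocol with finite latency is SINCE under every belief about the schedule. If $V\ge1$ and $n,T$ are polynomial in a security parameter, the temptation is not negligible.*

**Remark 5.7.** Without payments, latency does not help. Move $B$ from round $1$ to round $H+1$ for one player at a time. Each player can imitate its own step by ignoring $B$ until then. With all values equal to $V$, this standard hybrid argument gives temptation at least $0.9V/n$.

## 6 Lagstamp

Lagstamp pays players to spread information, so that a deviator can profit only by rearranging its own account of events. Such a rearrangement moves a logical timestamp by a constant. Random batches of width $W$ would then give temptation of order $1/W$.

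The second factor of $W$ comes from measuring how long the evidence for a timestamp survives in the communication graph. We check this at $W$ depths, and the deviator can affect only a constant number of them.

### 6.1 Threat Model

Let $t\ge1$ and $m=3t+1\le n$.

1. Up to $t$ players may be Byzantine. Signatures are ideal, so a party possesses another's signed object only after receiving it.
2. The setup draws a uniformly random public committee of $m$ *members*. Other players are ignored and unpaid. They adopt any log prefix reported by $t+1$ members.
3. The members run a *base log* tolerating $t$ faults, such as PBFT with batching [18]. Every entry submitted by a correct member is eventually logged. With all members correct and a mild schedule, this takes an absolute constant number of rounds.
4. Payments confer no votes. We treat real numbers and their secret sharing as exact.

### 6.2 Protocol Outline

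Fix an integer $W\ge1$, and put $L=2W+4$ and $C=8mV$.

> **Algorithm 1: Lagstamp for member $P_j$ in round $r$**
>
> 1. Store every valid vertex received with its past, and all vertices in that past.
> 2. Create the vertex $\langle j,r\rangle$ with label $r$, listing all commands handed to $P_j$ so far. Point it to $\langle j,r-1\rangle$ if $r>1$, and to a stored vertex of largest label from each other author, where there is one.
> 3. Send this vertex and its past to all members, and submit them to the base log.
> 4. Run the base log. Derive anchors, stamps, the output log and payments from it as below.

#### 6.2.1 Clock Functionality

A *vertex* is signed by a member, its author. It has an integer label, a finite list of commands, an optional pointer to another vertex of its author, and pointers to vertices of other authors. The latter are its *parents*.

The set $\mathrm{past}(w)$ consists of a genesis symbol $g$, the vertex $w$, all vertices reachable from $w$, and the commands they list. We say that $w$ *sees* a set $X$ if $\mathrm{past}(w)$ meets $X$.

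A vertex $w$ is *valid* if it points only to valid vertices and satisfies the following rule. For each other author appearing in $\mathrm{past}(w)$, it has exactly one parent by that author, and this parent has the largest label among that author's vertices in $\mathrm{past}(w)$. From now on all vertices are valid.

Set $\mathrm{age}_w(X)=0$ if $w$ does not see $X$. Otherwise set

$$\mathrm{age}_w(X)=1+\text{the }2t\text{-th largest value of }\mathrm{age}_p(X)\text{ over the parents }p\text{ of }w,$$

padding the list with zeros if necessary. Define

$$\mathrm{clock}(w)=\mathrm{age}_w(\{g\}),\qquad \mathrm{lag}_w(X)=\mathrm{clock}(w)-\mathrm{age}_w(X).$$

The lag of a command estimates the clock value at which it became widely known.

A vertex with clock $\ell\ge2$ has a parent with clock exactly $\ell-1$. To obtain the *anchor* $u_\ell$, take the first vertex in the base log with clock at least $\ell$. Descend through such parents, choosing the lowest-indexed author each time, until the clock equals $\ell$.

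#### 6.2.2 Stamping Functionality

For a command $a$ and integers $k\ge1$ and $d\ge2$, let

$$X(k,d)=\{w:\ \mathrm{clock}(w)\ge k+d\ \text{ and }\ \mathrm{lag}_w(\{a\})\ge k\}.$$

For $3\le d\le W+2$, the *test* $(k,d)$ *passes* if

$$\mathrm{age}_{u_{k+L}}\big(X(k,d)\big)\ge d.$$

Let $k_0$ be the least $k$ for which some test fails. Define

$$\mathrm{stamp}(a)=\frac1W\,\#\{\text{passing tests }(k,d)\text{ with }k\le k_0+3\}.$$

Note that $\mathrm{stamp}(a)\ge k_0-1$. So all stamps below a number $y$ are determined by the anchors up to index $\lceil y\rceil+L+3$. Once those anchors are fixed, we call $y$ *closed*.

#### 6.2.3 Payment Functionality

For a member $P_i$, the *outside items* are $g$, the commands, and the vertices of other authors. Let $\mathrm{out}_i(w)$ be the set of outside items in $\mathrm{past}(w)$. Let $p_{j,r}$ be the parent of $\langle j,r\rangle$ authored by $P_i$, and put $\mathrm{out}_i(p_{j,r})=\emptyset$ if there is none. The *forwarding reward* of $P_i$ for round $r$ is

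$$C\sum_{j\ne i}\Big(|\mathrm{out}_i(\langle j,r\rangle)|+|\mathrm{out}_i(p_{j,r})|\Big).\tag{1}$$

Each term is credited from the first logged vertex with author $P_j$ and label $r$.

#### 6.2.4 Ordering Rules

**Neutral rule.** The setup publishes a uniform $\varphi\in[0,W)$. Command $a$ belongs to batch $\lfloor(\mathrm{stamp}(a)+\varphi)/W\rfloor$. Batches are appended in order, each when the upper end of its range of stamps is closed. Within a batch, commands are sorted lexicographically.

**Priced rule.** Commands other than $A$ and $B$ are treated as above. The setup publishes the members' declarations $\hat v_j$. It also shares a uniform secret $\xi\in[0,1)$ among the members, so that $t+1$ authenticated shares reveal it and $t$ shares reveal nothing. Put

$$\beta=\sum_j\frac{\hat v_j}{mV},\qquad z=\frac{\mathrm{stamp}(B)-\mathrm{stamp}(A)}{W}\ \text{ clipped to }[-2,2].$$

The function $F_y(\rho)=y\rho-(\rho-\tfrac12)^2$ is maximised on $[0,1]$ at $\rho(y)$, which is $(1+y)/2$ clipped to $[0,1]$.

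The value $z$ is fixed once the smaller stamp plus $2W$ is closed. Members then submit their shares to the base log. When $\xi$ is revealed, $A$ is appended if $\xi<\rho:=\rho(\beta+z)$, and $B$ is appended otherwise. The loser follows as soon as it has a stamp. If only one command has a stamp when $z$ is fixed, then $|z|=2$, and that command wins surely because $|\beta|\le1$.

In addition to (1), member $P_i$ receives once

$$G_i=mV\Big[\Big(\sum_{j\ne i}\frac{\hat v_j}{mV}+z_i^*\Big)\rho-\big(\rho-\tfrac12\big)^2\Big].\tag{2}$$

Here $z_i^*$ is defined like $z$, but from *reference stamps* computed from the other members' vertices. These are defined in (3), and their computation is given after Lemma 7.5.

## 7 Proving Lagstamp achieves the Optimal Rates

We first establish SMR. We then show that a deviator either loses reward or barely moves the stamps.

**Observation 7.1.**

1. *If $\mathrm{age}_w(X)\ge2$ and $\mathrm{age}_w(X')\ge1$, some parent $p$ has $\mathrm{age}_p(X)\ge\mathrm{age}_w(X)-1$ and $\mathrm{age}_p(X')\le\mathrm{age}_w(X')-1$.*
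2. *If every vertex that sees $X$ sees $X'$, then $\mathrm{age}_w(X)\le\mathrm{age}_w(X')$. In particular, lags are nonnegative.*
3. *If $c\ge1$ and every vertex in $\mathrm{past}(w)$ with clock at least $c$ sees $X$, then $\mathrm{lag}_w(X)\le c-1$.*
4. *If all members are correct and $p\in\mathrm{past}(w)$, then $\mathrm{age}_p(X)\le\mathrm{age}_w(X)$.*

*Proof.* For (1), at least $2t$ parents satisfy the first inequality, and at most $2t-1$ violate the second. Part (2) follows by induction along the graph. For (3), induction on $y\ge1$ shows that a vertex of $\mathrm{past}(w)$ with clock at least $c+y-1$ has age at least $y$.

For (4), we show by induction on $y$ that $\mathrm{age}_p(X)\ge y$ implies $\mathrm{age}_w(X)\ge y$. The case $y=1$ is immediate. For $y\ge2$, the vertex $p$ and $2t$ of its parents have distinct authors and age at least $y-1$. At least $2t$ of these authors differ from the author of $w$. The parent of $w$ by each such author has the corresponding vertex in its past, and so has age at least $y-1$. ∎

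**Lemma 7.2.** *Under either ordering rule, Lagstamp tolerates $t$ faults.*

*Proof.* The output is a deterministic, append-only function of the base log and the public setup. This gives safety.

Suppose that all correct vertices have clock at least $\ell$ from some round on. Eventually each new correct vertex has $2t$ correct parents created after that round, and so has clock at least $\ell+1$. Hence clocks tend to infinity, and every anchor is eventually fixed.

If $a\notin\mathrm{past}(u_{k+L})$, every vertex in that past with clock at least $k+d$ lies in $X(k,d)$. By Observation 7.1(3), the anchor has age at least $L-d+1>d$, so the test passes. Thus only commands in the past of an anchor receive stamps, and each batch is finite and computable.

Finally, let $a$ be handed to a correct member. Only finitely many correct vertices miss $a$. Let $c\ge0$ bound their clocks. A vertex with clock at least $c+2$ has $2t>t$ parents with clock above $c$. One of them is correct, so the vertex sees $a$. By Observation 7.1(3), every lag of $a$ is at most $c+1$. All tests with $k\ge c+2$ therefore fail, and $a$ is stamped and appended. Under the priced rule, the correct members' shares suffice to reveal $\xi$. ∎

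Now fix a schedule, a committee and a member $P_i$. Assume that all other members are correct, and identify their vertices across runs by the names $\langle j,r\rangle$. The *reference run* is the run in which $P_i$ is also correct. Its graph depends only on the schedule and the committee.

Call a run *faithful* if $\mathrm{out}_i(\langle j,r\rangle)$ and $\mathrm{out}_i(p_{j,r})$ equal their reference values for all $j\ne i$ and all $r$.

**Lemma 7.3.**

1. *The reward (1) never exceeds its reference value. In an unfaithful run, it is lower by at least $C$ in some round.*
2. *In a faithful run, $\mathrm{age}_{\langle j,r\rangle}(X)$ equals its reference value for all $j\ne i$, all $r$, and all sets $X$ of outside items.*

*Proof.* A member can possess an outside item in round $r$ only if the schedule contains a chain of deliveries bringing it there by round $r$. In the reference run everything is forwarded at once, so the member's round-$r$ vertex has every such item in its past. Hence $\mathrm{out}_i(\langle j,r\rangle)$ is contained in its reference value.

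Let $r'$ be the last round from which a chain of deliveries leads from $P_i$ to $P_j$ by round $r$. If there is none, $p_{j,r}$ exists in no run. Otherwise $p_{j,r}=\langle i,r'\rangle$ in the reference run. In any run, $p_{j,r}$ was signed by round $r'$ if it exists. So $\mathrm{out}_i(p_{j,r})$ is also contained in its reference value. This proves (1).

For (2), use induction on $r$. The set $\mathrm{out}_i(w)$ determines whether $w$ sees $X$. By validity, it also determines the parents of $w$ not authored by $P_i$. Because $g$ is an outside item, $p_{j,r}$ exists exactly when it does in the reference run. Its parents are other members' vertices from rounds before $r$, so it has its reference age. The same then holds for $\langle j,r\rangle$. ∎

For a set $X$ of outside items, let $\lambda(X)$ be the supremum of the clocks of the reference vertices $\langle j,r\rangle$, $j\ne i$, that do not see $X$. It is $0$ if there are none, and it may be infinite. Enlarging $X$ cannot increase $\lambda(X)$.

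**Lemma 7.4.** *In a faithful run, for every vertex $w$ and every set $X$ of outside items:*

1. $\mathrm{lag}_w(X)\le\lambda(X)+1$;
2. *if $\mathrm{age}_w(X)\ge3$, then $\mathrm{lag}_w(X)\ge\lambda(X)-3$.*

*Proof.* A vertex with clock at least $\lambda(X)+2$ has $2t\ge2$ parents with clock above $\lambda(X)$. One is not by $P_i$, and so sees $X$ by Lemma 7.3(2). Observation 7.1(3) gives (1).

For (2), first let $w$ be a vertex of the reference run with age at least $2$ and lag $\ell$. Apply Observation 7.1(1) with $X'=\{g\}$, a total of $\mathrm{age}_w(X)-2$ times. This gives a vertex $w'$ with age at least $2$ and clock at most $\ell+2$. Then $w'$ and $2t$ of its parents have distinct authors and see $X$. By Observation 7.1(4), their clocks are at most $\ell+2$.

Suppose that some reference vertex with clock at least $\ell+4$ does not see $X$. It and $2t$ of its parents have distinct authors, do not see $X$, and have clocks at least $\ell+3$. Two sets of $2t+1$ members intersect, so some author has a vertex in each family. By Observation 7.1(4), its vertex with the larger clock is the later one. That vertex has the earlier one in its past and hence sees $X$, a contradiction. Thus $\lambda(X)\le\ell+3$.

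By Lemma 7.3(2), this bound holds in a faithful run for every vertex not by $P_i$ with age at least $2$. A vertex by $P_i$ with age at least $3$ has such a parent with no larger lag, by Observation 7.1(1). ∎

Fix a command $a$ that is handed to some member, and write $\lambda=\lambda(\{a\})$, which is finite. Let $Y(k,d)$ be the set of vertices of $X(k,d)$ not authored by $P_i$. By Lemma 7.3(2), it is the same in all faithful runs. Call the test $(k,d)$ *sure* if $\lambda(Y(k,d))\le k+L-d-1$. The *reference stamp* is

$$s^*(a)=\frac1W\,\#\{\text{sure tests}\}.\tag{3}$$

**Lemma 7.5.** *In every faithful run, $s^*(a)\le\mathrm{stamp}(a)\le s^*(a)+16/W$ and $\mathrm{stamp}(a)\le\lambda+1$.*

*Proof.* Write $u=u_{k+L}$. We establish four facts.

*Sure tests pass.* By Observation 7.1(2) and Lemma 7.4(1),

$$\mathrm{age}_u(X(k,d))\ge\mathrm{age}_u(Y(k,d))\ge k+L-\lambda(Y(k,d))-1\ge d.$$

*Tests with $k\le\lambda-3$ are sure.* Take a vertex not by $P_i$ with clock at least $k+d$. If its age for $a$ is at least $3$, its lag is at least $k$ by Lemma 7.4(2). Otherwise its lag is at least $k+d-2\ge k$. So it belongs to $Y(k,d)$. Since $2d\le L$, we get $\lambda(Y(k,d))\le k+d-1\le k+L-d-1$.

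*Tests with $k\ge\lambda+2$ fail.* Here $X(k,d)$ is empty by Lemma 7.4(1).

*For each $k$, at most four tests pass without being sure.* We claim that every $w\in X(k,d)$ sees $Y(k,d-1)$. There are three cases.

- If $w$ is not by $P_i$, it belongs to that set.
- If $w$ is by $P_i$ and sees $a$, apply Observation 7.1(1) with $X=\{g\}$ and $X'=\{a\}$. This gives a parent with clock at least $k+d-1$ and lag at least $k$.
- If $w$ is by $P_i$ and does not see $a$, it has a parent with clock at least $k+d-1$. The lag of that parent equals its clock.

So if $(k,d)$ passes, then $\mathrm{age}_u(Y(k,d-1))\ge d\ge3$. Lemma 7.4(2) gives

$$\lambda(Y(k,d-1))\le k+L-d+3.$$

Suppose that $d'<d$ and $(k,d')$ is not sure. Since $Y(k,d-1)\subseteq Y(k,d')$,

$$k+L-d'\le\lambda(Y(k,d'))\le\lambda(Y(k,d-1)).$$

Hence $d\le d'+3$. Taking the least $d'$ that is not sure proves the fourth fact.

The first two facts give $k_0\ge\lambda-2$. By the third, the stamp therefore counts every passing test, and is at most $\lambda+1$. Only the four values $\lambda-2\le k\le\lambda+1$ admit tests that pass without being sure. There are at most sixteen such tests. ∎

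In a faithful run, $s^*(a)$ can be computed from finitely many logged vertices. Read each other member's vertices in label order until they see $a$, which determines $\lambda$. Continue until their clocks reach $\lambda+1+L$. A test with $k\le\lambda+1$ is sure exactly when each other member's first vertex with clock at least $k+L-d$ sees $Y(k,d)$. The protocol attempts this computation in every run. It pays (2) if $\rho$ is fixed and the computation terminates for both commands. Otherwise $G_i=0$.

**Lemma 7.6.** *Under either rule, Lagstamp has latency at most $12W+O(1)$.*

*Proof.* Let everyone be correct in a mild schedule, and let $a$ be handed to everyone by round $r$. Let $c$ be the largest clock up to round $r$. Then $\lambda\le c$, so $\mathrm{stamp}(a)\le c+1$.

Either rule needs only that $c+1+2W$ be closed, which requires the anchors up to index $c+4W+8$. By Observation 7.1(4), all clocks are at least $c$ in round $r+3$. The smallest clock then rises at least once every three rounds. Logging the anchors, revealing $\xi$ and informing non-members take $O(1)$ further rounds. ∎

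By Lemma 7.3(1) and monotone convergence, any deviation loses at least $C\Pr[\text{unfaithful}]$ in expected forwarding rewards as $R\to\infty$. It remains to bound what it gains.

**Lemma 7.7.** *Under the neutral rule, a member gains at most $32V/W^2$.*

*Proof.* The reference stamps do not depend on $\varphi$. By Lemma 7.5, a command has the same batch in all faithful runs unless $s^*(a)+\varphi$ lies within $16/W$ below a multiple of $W$. This has probability at most $16/W^2$.

So, outside an event of probability $32/W^2$, every faithful run has the same winner as the reference run with the same $\varphi$. An unfaithful run gains at most $V\le C$ from the order, which the lost reward cancels. ∎

The neutral rule never refers to $A$ or $B$, so this guarantee holds for every pair of commands.

**Lemma 7.8.** *Under the priced rule, a member gains at most $128mV/W^4$.*

*Proof.* Until a correct member releases its share, the messages of the run are independent of $\xi$. By safety of the base log, $\rho$ is fixed at that point. Hence $\Pr[A\text{ wins}]=\mathbb E[\rho]$, where we set $\rho=0$ if it is never fixed. Apart from forwarding rewards, the utility of $P_i$ is therefore $\mathbb E[v_i\rho+G_i]$.

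Let $y^*=\sum_jv_j/(mV)+z_i^*$, using the members' true values and the reference stamps. In a faithful run, whatever $P_i$ declares,

$$v_i\rho+G_i=mV\,F_{y^*}(\rho)\le mV\,F_{y^*}(\rho(y^*)).$$

The right-hand side is at least $-4mV$, and $v_i\rho+G_i\le4mV$ in every run. So an unfaithful run exceeds this bound by at most $8mV=C$, which the lost reward cancels.

If $P_i$ is correct, then $\rho=\rho(y)$ for some $y$ with $|y-y^*|\le16/W^2$, by Lemma 7.5. The point $\rho(y)$ maximises $F_y$, and $\rho(\cdot)$ is $\tfrac12$-Lipschitz. Therefore

$$F_{y^*}(\rho(y^*))-F_{y^*}(\rho(y))\le(y^*-y)\big(\rho(y^*)-\rho(y)\big)\le\tfrac12(y^*-y)^2\le\frac{128}{W^4}.$$

Multiplying by $mV$ gives the claim. ∎

**Theorem 7.9.** *Let $t\ge1$ and $n\ge3t+1$, and let $T$ be at least an absolute constant. Under the assumptions of Section 6.1, Lagstamp with a suitable $W$ tolerates $t$ faults and has latency $T$. Over all partially synchronous schedules, its temptation is $O(tV/(nT^2))$ under the neutral rule and $O(t^2V/(nT^4))$ under the priced rule.*

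*Proof.* Lemma 7.6 allows $W=\Theta(T)$, and Lemma 7.2 gives fault tolerance. A non-member affects neither the log nor its own payments. A given player is a member with probability $m/n$, and its gain is then bounded by Lemma 7.7 or Lemma 7.8. ∎

**Theorem 7.10.** *For $n\ge4$ and $T$ at least an absolute constant, and allowing trusted setup and uncapped payments, the least temptation of an SMR protocol with latency $T$ is $\Theta(V/(nT^2))$ among neutral protocols and $\Theta(V/(nT^4))$ among all protocols.*

*Proof.* Combine Theorem 5.5 with Theorem 7.9 for $t=1$. ∎

## 8 Conclusion

Once the order of the log has value, one round of jitter prevents any token scheme from making compliance optimal under every schedule. The remaining gain can be traded against latency. It falls as $T^{-2}$ for neutral ordering and as $T^{-4}$ when priority is sold, and neither rate can be improved.

Several questions remain open. Our bounds differ by factors $t$ and $t^2$ when the number of tolerated faults grows. The forwarding rewards grow with time, and we do not know the best rates under a fixed budget or when rewards confer votes. The upper bounds do not cover coalitions or players who create their own commands. Finally, the priced rule settles one designated pair, and it would be useful to extend it to a stream of competing commands with bids submitted online.
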